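# On-policy safe reinforcement learning with a constant barrier multiplier: the fixed point and its cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the fixed point of on-policy actor-critic learning when a barrier gradient with a constant multiplier $\lambda$ is added to the actor. We treat smooth control-affine systems with unrestricted inputs and an exact model in the Bellman error. We assume feasibility, a stabilizable linearization, and that the input can dominate the effect of the drift on the barrier. Among locally semiconcave critics that are bounded below and vanish at the origin, exactly one has zero Bellman error. Its policy is safe and stabilizing from every state in the open constraint set. For a logarithmic barrier, its cost exceeds the state-constrained optimum by $\kappa\lambda^{2/3}+o(\lambda^{2/3})$, with $\kappa$ explicit, provided the constraint has relative degree one where optimal trajectories touch it. An idealized critic update converges to this fixed point and keeps the plant safe while learning. In contrast, on a class of linear-quadratic problems, no choice of multiplier removes the optimality gap of the unconstrained critic.

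## I. Introduction

Reinforcement learning (RL) controllers for safety-critical systems must respect state constraints during training. A simple way to pursue this in continuous time is to add the gradient of a barrier Lyapunov function (BLF) $B$ to the actor:

$$
u=-\tfrac12R^{-1}g^T(\nabla V+\lambda\nabla B).\tag{1}
$$

Bandyopadhyay and Bhasin [1] derive (1) from a Lagrangian, freeze the multiplier at a constant $\lambda$, and train the critic on the Bellman error of the applied control. Their analysis bounds the distance of the critic weights from those of the unconstrained value function $V^*$. They identify the constant multiplier as a source of suboptimality. Cohen and Belta [2] use the same law. They regard its on-policy Bellman error as a poor learning signal and supplement it with simulated data in which the barrier term is absent.

One line of work restores the Karush–Kuhn–Tucker (KKT) multiplier [3], [4]. It seeks the best policy among those obeying a prescribed differential inequality for the barrier, which is generally stronger than the state constraint. The optimality theorem of [3] also assumes a smooth value function. Another line adds a barrier to the running cost [5], which changes the objective.

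In discrete time, projection onto safe actions is known to interfere with optimality [6]. Learning through a least-restrictive filter loses nothing [7], but that filter requires the maximal controlled invariant set. The recent bounds of [8] are relative to barrier-admissible policies.

This paper asks what the on-policy Bellman error of (1) is actually driving the critic towards, and how the resulting policy compares with the best of all safe controls. The target turns out to differ from $V^*$, and the difference is what makes the policy nearly optimal.

*Contributions:* Under Assumptions 1–3 below, we show that the on-policy Bellman equation has a unique solution in a natural class. Its policy is safe and stabilizing, and remains so under a relative Bellman error below $1/2$ (Theorem 1). We assume neither smoothness of the solution nor convexity of the constraint set. An idealized critic update, started from a multiple of the barrier, converges to this solution safely (Theorem 2).

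Under an additional regularity condition at contact points, we compute the leading term of the optimality gap (Theorem 3). We are not aware of an earlier guarantee for (1) against the true state-constrained optimum. For fully actuated linear-quadratic problems on a ball with a binding constraint, we show that the order $\lambda^{2/3}$ is attained. There, using $V^*$ with any multiplier, or enforcing $\dot B\le0$, leaves a fixed gap (Theorem 4).

Theorem 3 is also a statement about interior penalties. Their convergence for state constraints is studied in [9]–[11], and expansions for control-constrained linear-quadratic problems are given in [12] under strict complementarity. Our expansion needs no convexity, second-order condition, strict complementarity, uniqueness of the minimizer, or finiteness of the number of boundary arcs.

We do not analyze system identification or the finite-dimensional weight laws of [1].

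*Notations:* The letters $c,C$ denote positive constants that may change between lines. They may depend on $\lambda$, except in the proof of Theorem 3. A function $V$ is *locally semiconcave* if $V-C\|x\|^2$ is concave near each point for some $C$. Its superdifferential is $D^+V(x)$, and $\partial^*V(x)$ is the set of limits of gradients at points tending to $x$.

## II. Preliminaries

Let $\Omega\subset\mathbb R^n$ be a bounded open set containing the origin, and let $\mathcal C=\overline\Omega$. A *process* is a pair $(x,u)$, with $u\in L^2_{\rm loc}$, satisfying

$$
\dot x=f(x)+g(x)u,\qquad u(t)\in\mathbb R^m .
$$

Its cost is $J=\int_0^\infty r(x,u)\,dt$, where $r=Q(x)+u^TRu$ and $R\succ0$. Rescaling the input, we take $R=I$.

**Assumption 1.** The functions $f,g,Q$ are $C^2$, with $f(0)=0$, $Q(0)=0$ and $Q\ge c\|x\|^2$ on $\mathcal C$. Some matrix $K$ makes $Df(0)+g(0)K$ Hurwitz.

**Assumption 2.** The BLF $B\in C^3(\Omega)$ satisfies $B(0)=0$, $B\ge c\|x\|^2$, and $B\to\infty$ at $\partial\Omega$. With $b\triangleq\frac12g^T\nabla B$,

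$$
|\nabla B^Tf|\le C(1+\|b\|)\quad\text{on }\Omega.\tag{2}
$$

**Assumption 3.** From every point of $\Omega$ there is a process of finite cost that stays in $\Omega$.

The controller uses neither $K$ nor these processes.

**Example 1.** Condition (2) holds for every $B$ if $gg^T\succ0$ on $\mathcal C$, which is the property used in the safety proof of [1]. It also holds for Euler–Lagrange systems $\ddot q=f_2(q,\dot q)+M(q)^{-1}u$ with $x=(q,\dot q)$ and $B=-\log(1-\|x\|^2)$, since

$$
\nabla B^Tf=\frac{2\dot q^T(q+f_2)}{1-\|x\|^2},\qquad b=\frac{M^{-T}\dot q}{1-\|x\|^2}.
$$

It fails for the box barrier simulated in [1], whose position terms do not enter $b$.

**Problem 1 (State-constrained regulation).** Given $x_0\in\Omega$, minimize $J$ over processes from $x_0$ that stay in $\mathcal C$.

We write $V_{\mathcal C}(x_0)$ for its value, and $V_\Omega(x_0)$ for the infimum over processes that stay in $\Omega$.

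### A. On-Policy Approximate Dynamic Programming

For a critic gradient $p$, put $w=\frac12g^Tp$. The control (1) and its Bellman error are

$$
\hat u(x,p)=-w-\lambda b,\qquad \delta(x,p)\triangleq r(x,\hat u)+p^T(f+g\hat u).
$$

The terms containing $w^Tb$ cancel. With $\ell_\lambda(x,u)\triangleq r(x,u)+\lambda^2\|b(x)\|^2$, we obtain

$$
\delta(x,p)=Q+\lambda^2\|b\|^2+p^Tf-\|w\|^2=\min_u\,[\ell_\lambda(x,u)+p^T(f+gu)].\tag{3}
$$

The same cancellation occurs for the KKT multiplier in [3, Eq. (14)]. The minimum in (3) is attained at $-w$, which is not the applied control.

A *critic* is a locally semiconcave function $V:\Omega\to\mathbb R$ that is bounded below and has $V(0)=0$. A *closed-loop solution* is a process with $u(t)\in\hat u(x(t),\partial^*V(x(t)))$ almost everywhere (a.e.). For smooth $V$ this is the usual notion.

We use the following facts [13, Chs. 2–3]. A locally semiconcave $V$ is locally Lipschitz. The sets $\partial^*V(x)\subset D^+V(x)$ are nonempty, the latter is convex, and both maps are locally bounded with closed graph. Locally,

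$$
V(y)\le V(x)+p^T(y-x)+C\|y-x\|^2\qquad\text{for }p\in D^+V(x).\tag{4}
$$

Applying (4) forward and backward in time along an absolutely continuous curve gives, for a.e. $t$,

$$
\tfrac{d}{dt}V(x(t))=p^T\dot x(t)\qquad\text{for every }p\in D^+V(x(t)).\tag{5}
$$

The next lemma adapts an argument of Bressan, Cellina and Colombo [14].

**Lemma 1.** Let $V$ be locally semiconcave and $f_0,g$ continuous on an open set. The system $\dot x=f_0-gw$, $w\in\frac12g^T\partial^*V(x)$, has a solution from every point. A maximal solution that stays in a compact subset is defined for all $t\ge0$.

*Proof.* On a short interval $[0,T]$, take Euler polygons $x_j$ with mesh tending to zero. Use $p_j\in\partial^*V$ and $w_j=\frac12g^Tp_j$, evaluated at the last node. Along a subsequence, $x_j\to x$ uniformly and $p_j\rightharpoonup p$ in $L^2$. Mazur's lemma gives $p\in D^+V(x)$ a.e. Moreover $w_j\rightharpoonup w=\frac12g^Tp$ and $\dot x=f_0-gw$. By (4) and (5),

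$$
V(x_j(T))-V(x(0))\le\int_0^T\big(p_j^Tf_0(x_j)-2\|w_j\|^2\big)dt+o(1),
$$

$$
V(x(T))-V(x(0))=\int_0^T\big(p^Tf_0(x)-2\|w\|^2\big)dt .
$$

Thus $\limsup\|w_j\|_{L^2}\le\|w\|_{L^2}$. So $w_j\to w$ strongly, and a.e. along a subsequence. Closedness of the graph gives $w\in\frac12g^T\partial^*V(x)$. Velocities are bounded on compact sets, which gives the continuation property. ∎

### B. BLF-based Auxiliary Optimal Control Problem

Motivated by (3), define

$$
V_\lambda(x_0)\triangleq\inf\Big\{\int_0^\infty\ell_\lambda(x,u)\,dt:\ x(0)=x_0,\ x(t)\in\Omega\Big\}.\tag{6}
$$

Assumptions 1–3 are in force from now on, and $\lambda>0$.

**Lemma 2.**

(a) A process in $\mathcal C$ of finite cost satisfies $x(t)\to0$ and $\sup_{t\ge T}\|x\|^2\le C\int_T^\infty r\,dt$.

(b) Along every process in $\Omega$, $|\dot B|\le C\ell_\lambda$.

(c) The infima in Problem 1 and (6) are finite and attained. Moreover $B\le CV_\lambda$, and $V_\lambda\downarrow V_\Omega$ as $\lambda\downarrow0$.

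*Proof.* Part (a) follows from $\|x\|^2+|\frac d{dt}\|x\|^2|\le Cr$.

For (b), write $\dot B=\nabla B^Tf+2b^Tu$. The first term is $O(\|x\|^2)$ near the origin. Elsewhere, use (2) and $1\le CQ$.

For (c), a process in $\Omega$ of finite cost stays in a compact subset of $\Omega$, by (a). There $\|b\|^2\le CQ$, so $\int\|b\|^2dt<\infty$. This gives finiteness and the limit $V_\Omega$. Integrating (b) gives $B\le CV_\lambda$.

A minimizing sequence has a subsequence with $u_j\rightharpoonup u$ in $L^2$ and $x_j\to x$ locally uniformly. The limit is a process because the dynamics are affine in $u$, and the costs are lower semicontinuous. For (6), part (b) confines the sequence to a compact subset of $\Omega$. ∎

Along a process, let $A(t)$ be the Jacobian of $f+gu(t)$ with respect to $x$. Let $\Phi$ be the transition matrix of $A+gK$.

**Lemma 3.** Let $(x,u)$ be a process in $\mathcal C$ with $J\le J_0$, and let $v\in L^2$ have compact support. Then $\|\Phi(t,t')\|\le Ce^{-c(t-t')}$ for $t\ge t'$. For $\|z\|+|\theta|\le c$, the solution of

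$$
\dot y=f(y)+g(y)[u+\theta v+K(y-x)],\qquad y(0)=x(0)+z,\tag{7}
$$

exists for all $t\ge0$, and its first and second derivatives in $(z,\theta)$ are bounded by $Ce^{-ct}$. The constants depend only on $J_0$, $v$ and the data.

*Proof.* While $\|y-x\|\le e_0\le1$, the Jacobian of (7) differs from $Df(0)+g(0)K$ by at most $C(\|x\|+\|u\|+\|v\|+e_0)$. The first three terms are bounded in $L^2$. By Gronwall's inequality, the transition matrix over a time span $d$ is bounded by

$$
C\exp\big(-3cd+C\sqrt d+Ce_0d\big)\le C'e^{-2cd}
$$

if $e_0$ is small. This proves the bound on $\Phi$ and bounds the first derivatives of $y$ by $Ce^{-2ct}$. For small $(z,\theta)$ we therefore have $\|y-x\|<e_0$ for all time, by continuation.

The second derivatives solve the same linear equation with forcing $O((1+\|u\|+\|v\|)e^{-2ct})$. Hence they are $O(e^{-ct})$. ∎

**Lemma 4.** The function $V_\lambda$ is a critic, and $\delta(x,\nabla V_\lambda)=0$ wherever it is differentiable. Every minimizer of (6) has a costate $p\in C^1$ with

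$$
u=-\tfrac12g^Tp,\qquad-\dot p=A^Tp+\nabla_x\ell_\lambda,\qquad \|p(t)\|\le C\|\nabla_x\ell_\lambda+2K^Tu\|_{L^2(t,\infty)},\tag{8}
$$

where $C$ depends only on a bound for $J$.

*Proof.* Apply Lemma 3 to a minimizer from $x_0$, with $v=0$. The cost (6) of the perturbed process is a $C^2$ function of $z$ that touches $V_\lambda(x_0+z)$ from above at $z=0$. Thus $V_\lambda$ is locally bounded. By Lemmas 2(b) and 3, the domains and $C^2$ bounds of these touching functions are then locally uniform in $x_0$. This proves local semiconcavity.

Next set

$$
p(t)=\int_t^\infty\Phi(t',t)^T(\nabla_x\ell_\lambda+2K^Tu)\,dt'.
$$

With $z=0$, the derivative of the perturbed cost at $\theta=0$ is $\int(2u+g^Tp)^Tv\,dt$. It vanishes for every $v$, which gives (8). In particular, $u$ is continuous.

At a point of differentiability, the dynamic programming principle with constant controls gives $\delta\ge0$, by (3). The same principle along the minimizer gives $\delta\le0$. ∎

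### C. Safety and Stability Analysis

The following theorem combines a verification argument for solutions bounded below (cf. [15]) with a relative error condition of the kind used in [16]. The conclusions concern the applied control (1) and the original cost $J$.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\lambda>0$ and $0\le\epsilon<1/2$. Suppose that a critic $V$ satisfies

$$
|\delta(x,\nabla V)|\le\epsilon\,r(x,\hat u(x,\nabla V))\tag{9}
$$

wherever it is differentiable. Then $(1-2\epsilon)V_\lambda\le V\le V_\lambda/(1-2\epsilon)$.

The origin is stable in closed loop. Every maximal closed-loop solution from $x_0\in\Omega$ exists for all $t\ge0$, stays in a compact subset of $\Omega$, and tends to the origin. Its cost satisfies

$$
\frac{1-2\epsilon}{1+\epsilon}V_\lambda(x_0)\le J\le\frac{V_\lambda(x_0)}{(1-\epsilon)(1-2\epsilon)}.
$$

In particular, $V_\lambda$ is the only critic with zero Bellman error. Its policy has cost exactly $V_\lambda(x_0)$, which decreases to $V_\Omega(x_0)$ as $\lambda\downarrow0$.

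*Proof.* By continuity, (9) holds for all $p\in\partial^*V(x)$. Since $\|w+\lambda b\|^2\le2\|w\|^2+2\lambda^2\|b\|^2$, it implies

$$
|\delta(x,p)|\le2\epsilon\,\ell_\lambda(x,-w).\tag{10}
$$

By (3) and (10), every $u$ satisfies

$$
p^T(f+gu)\ge-(1+2\epsilon)(Q+\lambda^2\|b\|^2)+(1-2\epsilon)\|w\|^2+2w^Tu\ge-\frac{\ell_\lambda(x,u)}{1-2\epsilon}.
$$

Integrate along a minimizer of (6), using (5) and $x(t)\to0$. This gives $V\le V_\lambda/(1-2\epsilon)$.

Next take a maximal solution with $u=-w$, which exists by Lemma 1. Along it,

$$
\dot V=\delta-\ell_\lambda\le-(1-2\epsilon)\ell_\lambda .
$$

Since $V$ is bounded below, $\int\ell_\lambda dt$ is finite. By Lemma 2, $B$ stays bounded, so the solution is global and tends to the origin. Hence $V\ge(1-2\epsilon)V_\lambda\ge cB$.

Finally, closed-loop solutions exist by Lemma 1 with $f_0=f-\lambda gb$. Along each of them $\dot V=\delta-r$, so

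$$
-(1+\epsilon)r\le\dot V\le-(1-\epsilon)r.
$$

Therefore $cB(x(t))\le V(x_0)$, which gives safety, global existence and stability. The cost is finite, so $x(t)\to0$. Integration gives $(1-\epsilon)J\le V(x_0)\le(1+\epsilon)J$. The last assertions follow from Lemmas 2 and 4. ∎

**Remark 1.** A critic satisfying (9) must diverge at $\partial\Omega$. A basis that is smooth on $\mathcal C$, as in [1], cannot achieve (9) on all of $\Omega$. It needs a singular feature.

### D. Actor-Critic Design

We now let the critic follow its Bellman error at every state, in a learning time $\tau$:

$$
\partial_\tau W=\delta(x,\nabla W),\qquad W(0,\cdot)=2\lambda B.\tag{11}
$$

This is continuous-time value iteration (cf. [17]) for the on-policy error. Its initialization involves no stabilizing policy. We use the dynamic programming solution

$$
W(\tau,x_0)\triangleq\min\Big\{\int_0^\tau\ell_\lambda\,dt+2\lambda B(x(\tau)):\ x(0)=x_0,\ x(t)\in\Omega\Big\}.\tag{12}
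$$

The plant runs during learning, with $\tau=\tau_0+\eta t$ for arbitrary $\tau_0,\eta>0$. Its input is $\hat u(x,p)$, where $(p_\tau,p)\in\partial^*W(\tau,x)$.

**Theorem 2.** Let Assumptions 1–3 hold and let $\lambda>0$.

(a) The function $W$ is locally semiconcave on $(0,\infty)\times\Omega$ and satisfies (11) wherever it is differentiable. On each compact subset of $\Omega$, $W(\tau,\cdot)\to V_\lambda$ uniformly at an exponential rate.

(b) Every maximal solution of the learning loop from $x_0\in\Omega$ exists and stays in $\Omega$ for all $t\ge0$.

(c) Suppose in addition, as in [1], that $gg^T\succ0$ on $\mathcal C$ and $B\le\gamma\|\nabla B\|$ for some $\gamma$. Then these solutions have finite cost and tend to the origin.

*Proof.* (a) The minimum in (12) exists as in Lemma 2. By Lemma 2(b), and by testing (12) with a minimizer of (6),

$$
cB\le W(\tau,\cdot)\le CV_\lambda\qquad\text{for all }\tau\ge0.\tag{13}
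$$

Given a minimizer $u$ of (12), apply $u(t\tau/\tau')$ on $[0,\tau']$ from a nearby state $x_0'$. After rescaling time, $\tau'/\tau$ appears only as a factor of the dynamics and the running cost. The resulting cost is $C^2$ in $(\tau',x_0')$, with locally uniform bounds, and touches $W$ from above. This proves semiconcavity. Optimal controls are continuous by the first-order condition, so (11) follows from dynamic programming as in Lemma 4.

For $x_0$ in a compact set, the minimizers $x^\infty$ of (6) and $x^\tau$ of (12) all stay in one compact subset of $\Omega$. On it $V_\lambda\le C\|x\|^2$, by (4) at the minimum point $0$. With (13), the cost-to-go $\omega$ of either minimizer satisfies $\dot\omega=-\ell_\lambda\le-c\omega$. Consequently,

$$
-Ce^{-c\tau}\le-V_\lambda(x^\tau(\tau))\le W(\tau,x_0)-V_\lambda(x_0)\le2\lambda B(x^\infty(\tau))\le Ce^{-c\tau}.
$$

(b) Prolong $x^\tau$ beyond its endpoint $y=x^\tau(\tau)$ by a constant control, and optimize that control. At points of differentiability this gives

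$$
\partial_\tau W\le\delta(y,2\lambda\nabla B(y))=\big(Q+2\lambda\nabla B^Tf-3\lambda^2\|b\|^2\big)(y)\le CB(y).\tag{14}
$$

The last step holds because the expression is bounded above, by (2), and is $O(\|y\|^2)$ near the origin. Since $2\lambda B(y)\le W$, we get $p_\tau\le CW$.

Apply Lemma 1 and (5) in the variables $(\tau,x)$. Along the learning loop,

$$
\tfrac d{dt}W=(1+\eta)p_\tau-r.\tag{15}
$$

Thus $W$, and hence $B$, is bounded on bounded time intervals.

(c) The extra hypotheses and $\nabla^2B(0)\succ0$ give $\|\nabla B\|\ge c\|x\|$. Hence $Q+|\nabla B^Tf|+B\le C\|b\|^2$ on $\Omega$. For large $\beta$, the feedback $u=-\beta b$ then gives $\dot B\le-c\ell_\lambda$. So $V_\lambda\le CB\le C\|b\|^2$ on all of $\Omega$.

The inequality $\dot\omega\le-c\omega$ now holds with $c$ independent of $x_0$, and (14) improves to $p_\tau\le Ce^{-c\tau}W$. Gronwall's inequality in (15) bounds both $W$ and $\int_0^\infty r\,dt$. Lemma 2(a) completes the proof. ∎

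### E. Suboptimality Analysis

Fix $x_0\in\Omega$.

**Assumption 4.** There are $h\in C^2(\mathbb R^n)$, $\rho\in C^1(\mathbb R^n)$ and $k>0$ such that $h>0$ in $\Omega$, $h=0$ on $\partial\Omega$, and $\|b\|^2=\rho h^{-k}$ in $\Omega$. At every boundary point visited by a minimizer of Problem 1, $\rho>0$ and $g^T\nabla h\ne0$.

For $B=-\log h+\psi$ with $\psi$ smooth, we have $k=2$ and $\rho=\frac14\|g^T\nabla h\|^2$ on $\partial\Omega$. The assumption then asks only for relative degree one at contact points. The reciprocal barrier $1/h+\psi$ has $k=4$.

For a minimizer $(x,u)$ of Problem 1, the contact set $Z=\{t:h(x(t))=0\}$ is compact in $(0,\infty)$. A *multiplier* is a pair $(p,\mu)$ satisfying

$$
u=-\tfrac12g^Tp,\qquad-\dot p=A^Tp+\nabla Q-\mu\nabla h,\tag{16}
$$

where $p$ is bounded and Lipschitz, and $\mu\in L^\infty$ is nonnegative and vanishes off $Z$.

**Theorem 3.** Under Assumptions 1–4, every minimizer of Problem 1 has exactly one multiplier. As $\lambda\downarrow0$, the cost of the on-policy fixed point is

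$$
V_\lambda(x_0)=V_{\mathcal C}(x_0)+\kappa\,\lambda^{\frac2{k+1}}+o\big(\lambda^{\frac2{k+1}}\big),
$$

where

$$
\kappa=(k+1)\min I,\qquad I\triangleq\int_Z\rho^{\frac1{k+1}}\Big(\frac\mu k\Big)^{\frac k{k+1}}dt,
$$

and the minimum is over the minimizers of Problem 1. For a logarithmic barrier, the exponent is $2/3$ and

$$
\kappa=\frac3{2^{4/3}}\min\int_Z\big(\mu\,\|g^T\nabla h\|\big)^{2/3}dt .
$$

*Proof.* Fix a minimizer $(x^*,u^*)$ of Problem 1 and $\sigma\in\{0,1\}$. For $s=\lambda^2$, let

$$
U(s)=\min\Big\{J+\sigma\int_0^\infty\|x-x^*\|^2dt+s\int_0^\infty\|b\|^2dt\Big\}\tag{17}
$$

over processes from $x_0$ in $\Omega$. Thus $V_{\mathcal C}\le V_\lambda\le U$, and $U=V_\lambda$ if $\sigma=0$. The proofs of existence and of (8) apply with the extra running cost included.

*Step 1: Uniqueness of multipliers.* The difference $(\tilde p,\tilde\mu)$ of two multipliers satisfies

$$
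g^T\tilde p=0,\qquad\dot{\tilde p}=-A^T\tilde p+\tilde\mu\nabla h.
$$

After the last contact, $\dot{\tilde p}=-(A+gK)^T\tilde p$. Hence $\tilde p(t)=\Phi(t',t)^T\tilde p(t')$ there, and letting $t'\to\infty$ gives $\tilde p(t)=0$.

Differentiating $g^T\tilde p=0$ gives $|\tilde\mu|\,\|g^T\nabla h\|\le C\|\tilde p\|$. By Assumption 4, $|\tilde\mu|+\|\dot{\tilde p}\|\le C\|\tilde p\|$. So both $\tilde p$ and $\tilde\mu$ vanish identically.

*Step 2: $U(s)\to V_{\mathcal C}(x_0)$.* Cover the contact set $Z^*$ of $x^*$ by the interiors of finitely many disjoint compact intervals on which $a(t)\triangleq g^T\nabla h(x^*(t))\neq0$. Consider (7) around $(x^*,u^*)$ with $z=0$. Put $\xi=\partial_\theta y|_{\theta=0}$ and $\zeta=\nabla h(x^*)^T\xi$. Then

$$
\dot\xi=(A+gK)\xi+gv,\qquad\dot\zeta=d(t)^T\xi+a^Tv
$$

for some $d\in L^2_{\rm loc}$ independent of $v$.

Take $v=a(c_i-d^T\xi)/\|a\|^2$ on the $i$-th interval and $v=0$ elsewhere. Then $\dot\zeta=c_i$ on that interval. Choosing the $c_i$ successively and large enough gives $\zeta\ge1$ on $Z^*$.

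By Lemma 3, $h(y)=h(x^*)+\theta\zeta+O(\theta^2)$ uniformly in time. Where $\zeta\le1/2$, the term $h(x^*)$ is bounded away from zero. Hence $y$ stays in $\Omega$ for small $\theta>0$. Test (17) with this process, and let $s\to0$ and then $\theta\to0$.

*Step 3: Compactness.* Take any $s_j\downarrow0$ and any minimizers $(x_j,u_j)$ of (17), with costates $p_j$. As in Lemma 2, a subsequence converges to a process $(x,u)$ in $\mathcal C$. By Step 2, it minimizes Problem 1, and $J(x_j,u_j)\to J(x,u)$. If $\sigma=1$, then $x=x^*$, and strict convexity in $u$ gives $u=u^*$.

Lower semicontinuity on $[0,T]$ gives

$$
\limsup_j\int_T^\infty r(x_j,u_j)\,dt\le\int_T^\infty r(x,u)\,dt
$$

for every $T$. By Lemma 2(a), $x_j\to x$ uniformly on $[0,\infty)$.

Fix $0<t_1<T$ such that the contact set $Z$ of $x$ lies in $(t_1,T)$. For large $j$ and $t\notin(t_1,T)$, the points $x_j(t)$ lie in a fixed compact subset of $\Omega$. By (8), $p_j$ and $u_j$ are uniformly bounded on $[T,\infty)$.

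*Step 4: A uniform bound on the barrier force.* Put $h_j=h(x_j)$ and $\nu_j=s_jh_j^{-k-1}$. The costate equation is

$$
\dot p_j=-A_j^Tp_j-\nabla Q-2\sigma(x_j-x^*)+\nu_jN(x_j),\qquad N\triangleq k\rho\nabla h-h\nabla\rho.\tag{18}
$$

Differentiating $\dot h_j=\nabla h^T(f-\frac12gg^Tp_j)$ yields

$$
\ddot h_j=\Psi_j-\alpha(x_j)\nu_j,\qquad\alpha\triangleq\tfrac12\nabla h^Tgg^TN.\tag{19}
$$

Here $\Psi_j$ is a fixed continuous function evaluated at $(t,x_j,p_j)$, and $|\Psi_j|\le C(1+\|u_j\|)(1+\|p_j\|)$.

At the contact points of $x$, we have $\alpha=\frac k2\rho\|g^T\nabla h\|^2>0$. Hence there is $h_0>0$ such that, for large $j$,

$$
h_j(t)\le h_0\ \Longrightarrow\ t\in(t_1,T)\ \text{ and }\ \alpha(x_j(t))\ge c.\tag{20}
$$

In particular, $\alpha(x_j)\nu_j\ge c\nu_j-C$ at all times.

Let $E_j(t)=\int_t^T(1+\|u_j\|)(1+\|p_j\|)\,dt'$. Integrate (19) over $[t,T]$, using $|\dot h_j|\le C(1+\|u_j\|)$, and then integrate (18). This gives

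$$
\int_t^T\nu_j\,dt'\le C\big(1+\|u_j(t)\|+E_j(t)\big),\qquad\|p_j(t)\|\le C\Big(1+E_j(t)+\int_t^T\nu_j\,dt'\Big).\tag{21}
$$

Therefore

$$
-\dot E_j\le C(1+\|u_j\|)^2+C(1+\|u_j\|)E_j,\qquad E_j(T)=0.
$$

Since $u_j$ is bounded in $L^2$, Gronwall's inequality bounds $E_j$ uniformly.

Choose $t\in[0,t_1]$, depending on $j$, with $\|u_j(t)\|\le C$. The first inequality in (21), together with $\nu_j\le C$ on $[0,t_1]$, bounds $\int_0^T\nu_j\,dt$. The second then bounds $p_j$, and with it $u_j$ and $\Psi_j$.

The maximum of $\nu_j$ on $[0,T]$ occurs at a minimum of $h_j$. If $h_j>h_0$ there, then $\nu_j\le C$. Otherwise the minimum is interior, so $\ddot h_j\ge0$, and (19)–(20) again give $\nu_j\le C$.

*Step 5: Strong convergence of the barrier force.* By (18), the $p_j$ are uniformly Lipschitz. Along a further subsequence, $p_j\to p$ locally uniformly and $\nu_j\to\nu$ weakly-$*$ in $L^\infty$. Off $Z$, $\nu_j\to0$ pointwise. Passing to the limit in (18) shows that $p$ and $\mu=k\rho\nu$ form a multiplier of $(x,u)$. The case $\sigma=1$ proves existence for every minimizer.

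By (19), $h(x(\cdot))\in W^{2,\infty}(0,T)$, with second derivative $\Psi-\alpha\nu$, where $\Psi$ is the uniform limit of $\Psi_j$. This derivative vanishes a.e. on the level set $Z$. Hence $\Psi\nu=\alpha\nu^2$ a.e.

Since $\dot\nu_j=-(k+1)\nu_j\dot h_j/h_j$, integration by parts gives

$$
\int_0^T\ddot h_j\nu_j\,dt=\big[\dot h_j\nu_j\big]_0^T+(k+1)\int_0^T\frac{\nu_j\dot h_j^2}{h_j}\,dt\ge-o(1).
$$

Multiplying (19) by $\nu_j$, we conclude that

$$
\limsup_j\int_0^T\alpha(x_j)\nu_j^2\,dt\le\int_0^T\Psi\nu\,dt=\int_Z\alpha(x)\nu^2\,dt .
$$

Off $Z$, $\nu_j\to0$ boundedly, while $\alpha(x)\ge c$ on $Z$. Weak convergence and this inequality of weighted norms give $\nu_j\to\nu$ in $L^2(0,T)$. The integrals $\int_T^\infty\|b(x_j)\|^2dt$ are bounded, so

$$
s_j^{\frac k{k+1}}\int_0^\infty\|b(x_j)\|^2dt=\int_0^T\rho(x_j)\,\nu_j^{\frac k{k+1}}dt+o(1)\longrightarrow I(x,u).\tag{22}
$$

*Step 6: Integration in $s$.* The function $U$ is concave, being a minimum of affine functions. Wherever it is differentiable, $U'(s)=\int\|b\|^2dt$ along any minimizer. By Step 2, $U(s)-V_{\mathcal C}=\int_0^sU'$.

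For $\sigma=1$, (22) gives $s^{k/(k+1)}U'(s)\to I(x^*,u^*)$. For $\sigma=0$, it shows that the lower limit of the same quantity equals $I(\bar x,\bar u)$ for some minimizer $(\bar x,\bar u)$ of Problem 1. Integrating,

$$
(k+1)I(\bar x,\bar u)\le\liminf_{\lambda\downarrow0}\frac{V_\lambda-V_{\mathcal C}}{\lambda^{2/(k+1)}}\le\limsup_{\lambda\downarrow0}\frac{V_\lambda-V_{\mathcal C}}{\lambda^{2/(k+1)}}\le(k+1)I(x^*,u^*).
$$

Since $(x^*,u^*)$ was arbitrary, $(\bar x,\bar u)$ minimizes $I$ and the limit is $\kappa$. ∎

**Remark 2.** The leading term equals $\int_Z\inf_{d>0}(\mu d+\lambda^2\rho d^{-k})\,dt$. At each contact time, it balances the cost $\mu d$ of keeping a margin $d$ against the squared barrier input at that margin.

## III. Results for a Linear-Quadratic Benchmark

In place of a simulation, we compare the learning targets analytically. Let $\Omega$ be the unit ball, and take

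$$
\dot x=A_0x+u,\qquad Q=x^TQ_0x,\quad Q_0\succ0,\qquad B=-\log h,\quad h=1-\|x\|^2 .
$$

Then $b=x/h$, $k=2$ and $\rho=\|x\|^2$. Assumptions 1–4 hold for every $x_0\in\Omega$, as do the hypotheses of Theorem 2(c).

The unconstrained value is $V^*=x^TPx$, where $A_0^TP+PA_0-P^2+Q_0=0$ and $F\triangleq A_0-P$ is Hurwitz.

**Theorem 4.** In this setting, suppose that $\|x_0\|<1<\sup_{t\ge0}\|e^{Ft}x_0\|$. Then $\kappa>0$, so the on-policy gap has exact order $\lambda^{2/3}$. Moreover, there is $\Delta>0$ such that $J\ge V_{\mathcal C}(x_0)+\Delta$ for every process from $x_0$ in $\Omega$ that satisfies either of the following:

(i) $\dot B\le0$ a.e.;

(ii) $u=-\frac12(\nabla V^*+\lambda(t)\nabla B)$ for some scalar function $\lambda(\cdot)$.

*Proof.* Put $v=u+Px$. Processes of finite cost satisfy $\dot x=Fx+v$ and $J=V^*(x_0)+\int\|v\|^2dt$. Problem 1 is strictly convex, so its minimizer is unique. By hypothesis, $v\not\equiv0$ along it. Equation (16) and the Riccati equation give

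$$
\dot v=-F^Tv+\mu x.\tag{23}
$$

If $\mu=0$, the only bounded solution is $v=0$. Hence $\mu\ne0$, so $\kappa>0$ and the minimizer touches the sphere.

Condition (i) implies $\|x(t)\|\le\|x_0\|$, and (ii) implies $vx^T=xv^T$ a.e. Both properties pass to limits in which $x$ converges locally uniformly and $u$ converges weakly. By compactness, it suffices to show that the minimizer has neither property. It lacks the first because it touches the sphere.

Suppose it has the second. By (23), $\frac d{dt}(v^Tx)=\|v\|^2+\mu\|x\|^2$. Since $v^Tx\to0$, it follows that $v(0)^Tx_0<0$. Near $t=0$ we therefore have $\mu=0$ and $v=a(t)x$, with $a$ a smooth nonvanishing scalar function. Substitution in (23) gives

$$
(F+F^T)x=-(a+\dot a/a)\,x .
$$

This eigenvalue is continuous in $t$, so it equals a constant $2\beta$. Since $\dot x=(F+aI)x$, the state is a nonzero multiple of $e^{Ft}x_0$ near $t=0$. By analyticity, $(F+F^T-2\beta I)e^{Ft}x_0=0$ for all $t$.

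Thus $\|e^{Ft}x_0\|=e^{\beta t}\|x_0\|$, and $\beta<0$ because $F$ is Hurwitz. This contradicts the hypothesis. ∎

Condition (i) is the constraint whose exact multiplier [1] replaces by a constant. Class (ii) contains the ideal control law of [1] and the minimum-norm control barrier function filters of the unconstrained regulator based on $h$. On these problems, a sufficiently small constant multiplier with the on-policy critic outperforms all of them.

**Example 2.** Take

$$
A_0=\begin{bmatrix}0&9\\0&0\end{bmatrix},\qquad Q_0=\begin{bmatrix}1&-9\\-9&100\end{bmatrix}.
$$

Then $P=\operatorname{diag}(1,10)$ and $\det(F+F^T)=-41$. So $F+F^T$ has a positive eigenvalue, and Theorem 4 applies on a nonempty open set of initial states.

**Example 3.** Take $A_0=0$ and $Q_0=I$. By (3) and Theorem 1, $\nabla V_\lambda=2x\sqrt{1+\lambda^2/h^2}$. Near the boundary this is asymptotic to $\lambda\nabla B$, so learning doubles the barrier gain.

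The function $-V_\lambda$ also has zero Bellman error, but it cancels the barrier term near the boundary. Its closed loop

$$
\dot x=\big(\sqrt{1+\lambda^2/h^2}-\lambda/h\big)x
$$

drives every nonzero state asymptotically to the sphere. Boundedness below therefore cannot be dropped from Theorem 1.

## IV. Conclusions and Future Work

Under Assumptions 1–3, the on-policy Bellman equation of the constant-multiplier law has a unique solution among critics. Its policy is safe and stabilizing, and an idealized update converges to it without a backup controller. With a logarithmic barrier and relative degree one at contact points, its cost exceeds the state-constrained optimum by $\kappa\lambda^{2/3}+o(\lambda^{2/3})$.

It remains open whether a finite-dimensional critic trained along one trajectory, together with an identifier, can attain (9). Bounded inputs and contacts of higher relative degree are also left for future work.
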